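# Space-and-time synchronization of underactuated vehicles: one path for every terminal time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when an underactuated vehicle in a potential field can travel between two equilibria along a single configuration path in every prescribed time. The vehicle is an analytic, frictionless Euler–Lagrange system with $n$ degrees of freedom and $m$ unconstrained inputs, and paths are piecewise analytic. The threshold is the actuation of half of the degrees of freedom. If $2m<n$, then for any inertia and actuator layout and a generic potential, almost no equilibrium can be left on such a path. If $2m\le n-2$, generically no path has even two timings. If $2m\ge n$ and the inertial forces are indefinite at one point, an open set of potentials admits such paths between all equilibria of an $m$-dimensional family. For one passive degree of freedom, a regular equilibrium set and nondegenerate endpoints, we give a global necessary and sufficient condition. The results extend to simultaneous arrival of different vehicles. A quadrotor flip that serves every terminal time is given in closed form.

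## 1. Introduction

In tracking and formation tasks, a route is often cleared against obstacles before the arrival time is known. The clearance stays valid if the motion keeps its shape when the schedule changes. Wang, Chen and Zhang [1] called this requirement the synchronization of space and time, and met it with the reference trajectory of a planar vehicle. Both acceleration components of their vehicle are commanded, so a path can be timed freely. An underactuated vehicle has no such freedom. A quadrotor flown faster along the same positions tilts differently and sweeps a different volume. This paper asks which vehicles can keep their whole configuration path.

*Synchronization on a single path:* We use the following exact form of the requirement in [1].

(i) One path in the full configuration space is chosen in advance.

(ii) For every $T>0$, the vehicle traverses it from rest to rest in time $T$.

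(iii) For each $T$, the input is bounded.

Two lines of earlier work bear on this question.

*Prescribed-time arrival:* Time-varying feedback regulates normal-form and strict-feedback systems at a chosen instant [2,3], in general along a path that depends on that instant. Constant-speed vehicles meet a deadline by changing their path [4]. For fully actuated mechanisms, retiming a fixed path is classical [5]. Bullo and Lynch [6] extended retiming to underactuated systems without a potential, through decoupling vector fields whose integral curves accept every timing. With a potential, such a curve must consist of equilibria.

*Timing on a fixed path:* The motion along a path obeys the reduced equation of the virtual-constraint method [7,8]. Where this equation is regular, the initial speed determines the timing. Point-to-point maneuvers with asymptotic arrival are planned this way in [9]. The closest work to ours is that of Surov, Gusev and Shiriaev [10], see also [11]. For one passive degree of freedom, they showed that a family of solutions passes through a suitable singular point, and they built periodic motions from it. We use their local mechanism. To our knowledge, it has not been determined when one path serves all terminal times.

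*Contributions of this work:* For the class of models and paths in Section 2, we prove the following.

(i) Theorem 1 is an exact test for a path to be traversable arbitrarily fast, with any number of actuators.

(ii) Theorem 2 decides which nondegenerate equilibria can be joined, when one degree of freedom is passive and the equilibrium set is regular. The inputs have the order $T^{-2}$, as for a fully actuated vehicle.

(iii) Theorem 3 is the threshold. When $2m<n$, synchronization fails for almost every potential. When $2m\ge n$, it holds locally for an open set of potentials, provided the inertial forces are indefinite somewhere.

(iv) Corollary 1 gives simultaneous arrival on the constructed paths, with a terminal time that may be chosen after departure.

The results concern exact feasibility and feedforward inputs. Feedback stabilization is not treated.

*Notation:* A dot denotes $d/dt$ and a prime denotes $d/ds$. The derivative in the direction $v$ is $\partial_v$, and $G^+=\max(G,0)$. A bar denotes closure. Constants $K$ may change from line to line and never depend on $T$.

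## 2. Formulation of the synchronization problem

The vehicle is modeled on a connected $n$-dimensional analytic manifold $Q$ by

$$M(q)\ddot q+C(q,\dot q)\dot q+\nabla V(q)=S(q)u,\qquad u\in\mathbb R^m. \tag{1}$$

Here $M>0$ is the inertia, $C(q,\dot q)\dot q$ collects the Coriolis and centrifugal terms, and $S$ has rank $m$, with $1\le m<n$. All data are real analytic, and no size or sign limit is imposed on $u$. We call the potential force *gravity*. The number of passive degrees of freedom is $k=n-m$.

**Problem 1.** Given two equilibria of (1), is there one path between them that can be traversed from rest to rest in every time $T>0$?

**Algorithm 1.** The problem is reduced in three stages.

(i) Eliminate the input (Section 2.1).

(ii) Use the path parameter in place of time, which gives a linear equation for the squared speed (Section 2.2).

(iii) Compare this equation with its gravity-free version (Theorem 1).

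### 2.1. Dynamic modelling

We assume that there is an analytic $n\times k$ matrix $Y(q)$ of rank $k$ with $Y^TS=0$. Define

$$\omega(v)=Y^TMv,\qquad B(v)=[\partial_v(Y^TM)]v-Y^TC(q,v)v,\qquad G=-Y^T\nabla V.$$

These are an $\mathbb R^k$-valued one-form, quadratic form and function. A curve with Lipschitz velocity solves (1) for some bounded input if and only if

$$\frac{d}{dt}\,\omega(\dot q)=B(\dot q)+G(q)\quad\text{a.e.} \tag{2}$$

Equation (2) is invariant under changes of coordinates and under time reversal. The actuated directions form the rank-$m$ distribution $D=\ker\omega$. The equilibria form the set $E=\{G=0\}$.

### 2.2. Timing along a fixed path

**Definition 1.** A *path* is a continuous curve $\gamma:[0,\ell]\to Q$ made of finitely many pieces, each analytic with $\gamma'\ne0$ up to its ends. A joint at which the oriented tangent direction jumps is a *corner*. At the other joints, the parameter is scaled so that $\gamma'$ is continuous.

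Substituting $q=\gamma(s)$ and $w(s)=\dot s^2$ into (2) gives the reduced equation

$$\tfrac12\alpha w'+\beta w=G(\gamma),\qquad \alpha=\omega(\gamma'),\qquad \beta=\alpha'-B(\gamma'). \tag{3}$$

**Definition 2.** Let $\gamma$ join two equilibria. A *timing* is a Lipschitz solution $w\ge0$ of (3) that vanishes at the ends and corners and has finite duration

$$T(w)=\int_0^\ell w^{-1/2}\,ds.$$

The path is *fast* if it has timings of arbitrarily small duration. It is *synchronizing* if it has a timing of every duration $T>0$.

A timing gives a rest-to-rest motion by inverting $t=\int_0^s w^{-1/2}$. Since $\ddot q=\frac12\gamma'w'+\gamma''w$, its input satisfies

$$\|u\|_\infty\le K\,(1+\|w\|_\infty+\|w'\|_\infty). \tag{4}$$

Conversely, take a rest-to-rest motion along $\gamma$ with $\dot s\ge0$ and bounded input. Then $|d(\dot s^2)|\le2\|\ddot s\|_\infty\,ds$, so $w=\dot s^2$ is a timing, and the motion lasts at least $T(w)$. Negative results on fast paths therefore also cover motions with pauses.

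**Theorem 1.** *Let $\gamma$ be a path between equilibria.*

*(i) The path is fast if and only if it has a timing $w_0$ and the gravity-free equation*

$$\tfrac12\alpha w_1'+\beta w_1=0 \tag{5}$$

*has a Lipschitz solution that vanishes at the ends and corners and is positive except at finitely many points.*

*(ii) If the path is fast, its initial direction $v=\gamma'(0)$ satisfies*

$$v\in D,\qquad dG(v)\in\mathbb R\,B(v). \tag{6}$$

*Proof.* See Appendix A. $\square$

**Remark 1.** On a piece of a fast path where $\alpha\equiv0$, equations (3) and (5) force $\beta\equiv0$ and $G\equiv0$. Such a piece is a decoupling curve in the sense of [6], contained in $E$. Where $\alpha\ne0$, both $\beta$ and $G$ must be parallel to $\alpha$. Pieces of this second kind can leave $E$, and they are the ones constructed below.

## 3. Synchronizing path design

**Problem 2.** Which vehicles have synchronizing paths, and how are these paths built?

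**Algorithm 2.** The design proceeds as follows.

(i) Find an elementary arc whose duration is free while its end speeds are fixed.

(ii) For $k=1$, concatenate such arcs.

(iii) For general $k$, use $k-1$ actuated directions to keep $G$ parallel to $\alpha$, and one more to drive the motion.

### 3.1. Arcs with free duration

**Definition 3.** A *hop* is a path without corners along which $(\alpha,\beta,G)=(ae,be,ge)$, for a nowhere-zero vector $e(s)$ and piecewise analytic scalars $a,b,g$ with $a$ and $g$ continuous, such that:

(i) $a>0$ on $(0,\ell)$, and at both ends $a=0$, $a'\ne0$ and $b=-\frac34a'$;

(ii) $g<0$ just after $0$, $g>0$ just before $\ell$, and $g$ vanishes at most to first order at each end.

The ends of a hop need not be equilibria. An end with $g\ne0$ is a singular point of the type studied in [10].

**Lemma 1.** *On a hop, for every $T>0$, equation (3) has a Lipschitz solution $w$ that is positive on $(0,\ell)$, equals $g/b$ at the ends, and satisfies*

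$$T(w)=T,\qquad \|w\|_\infty+\|w'\|_\infty\le K(1+T^{-2}).$$

*Proof.* Equation (3) reads $\frac12aw'+bw=g$. Its solutions on $(0,\ell)$ are $w_\lambda=\rho\,(\lambda+H)$, where

$$\rho=\exp\Big(-\int_{\ell/2}^s\frac{2b}{a}\Big),\qquad H=\int_{\ell/2}^s\frac{2g}{a\rho}.$$

Near $0$, $\rho$ is $s^{3/2}$ times a positive analytic function. Hence $H'=s^{-5/2}(c_0+c_1s+\cdots)$, with either $c_0<0$, or $c_0=0$ and $c_1<0$. Termwise integration gives

$$H=\text{const}+s^{-3/2}\big(-\tfrac23c_0-2c_1s+\cdots\big).$$

Thus $H\to+\infty$ as $s\to0$. Each $w_\lambda$ is a multiple of $\rho$ plus an analytic function whose leading term is positive and of order $0$ or $1$. The same holds at $\ell$. So $w_\lambda$ is Lipschitz, $w_\lambda^{-1/2}$ is integrable near the ends, and the equation gives the end values $g/b$.

Let $\lambda_*=-\min H$. For $\lambda>\lambda_*$, the duration $T(w_\lambda)$ is finite and continuous in $\lambda$. The minimum of $H$ is interior and $H'$ is locally Lipschitz, so $w_{\lambda_*}$ vanishes at least quadratically there. By monotone convergence, $T(w_\lambda)\to\infty$ as $\lambda\downarrow\lambda_*$.

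Finally, $w_\lambda=w_{\lambda_*}+(\lambda-\lambda_*)\rho$ gives

$$T(w_\lambda)\le(\lambda-\lambda_*)^{-1/2}\int_0^\ell\rho^{-1/2}\,ds,$$

and the integral is finite. Every $T>0$ is therefore attained, with $\lambda-\lambda_*\le KT^{-2}$. $\square$

### 3.2. Vehicles with one passive degree of freedom

Let $k=1$, so that $\omega$, $B$ and $G$ are scalar. Define the open sets

$$Q_+=\{q:\ G(q)<0,\ B(v)>0\text{ for some }v\in D_q\},$$

$$Q_-=\{q:\ G(q)>0,\ B(v)<0\text{ for some }v\in D_q\}.$$

At these configurations, the inertial force of an actuated motion can balance gravity. Write $p\prec\tilde p$ if some piecewise smooth curve from $p$ to $\tilde p$ has $\omega(\gamma')>0$ throughout.

**Definition 4.** An equilibrium is *nondegenerate* if $B|_D$ is a nondegenerate quadratic form there and $dG|_D\ne0$.

A *chain* is a sequence $p_0,\dots,p_N$, $N\ge1$, labelled alternately $+$ and $-$, starting with either label. The $+$ points lie in $\overline{Q_+}$ and the $-$ points lie in $\overline{Q_-}$. Whenever a $+$ point $p$ and a $-$ point $\tilde p$ are adjacent, $p\prec\tilde p$.

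**Theorem 2.** *Let $k=1$ and $dG\ne0$ on $E$. For distinct nondegenerate equilibria $q_0$ and $q_1$, the following are equivalent.*

*(i) A fast path joins them.*

*(ii) A synchronizing path joins them, with inputs satisfying*

$$\|u\|_\infty\le K(1+T^{-2})\quad\text{for all }T>0. \tag{7}$$

*(iii) There is a chain with $p_0=q_0$ and $p_N=q_1$.*

*Suppose in addition that $p\prec\tilde p$ for all $p,\tilde p\in Q$, as is the case when $D$ is bracket generating. Then (i)–(iii) hold if and only if $Q_+$ and $Q_-$ are both nonempty.*

*Proof.* See Appendix B. $\square$

**Remark 2.** The order $T^{-2}$ is optimal as $T\to0$. Along a fixed path, the square root of the kinetic energy grows at rate at most $K(1+\|u\|_\infty)$. The distance covered from rest is therefore at most $K(1+\|u\|_\infty)T^2$.

### 3.3. The actuation threshold

Call a vehicle *synchronizable* if it has an $m$-dimensional manifold of equilibria, any two of which are joined by a synchronizing path.

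Call $B$ *indefinite at $q$* if, for every nonzero covector $\mu$, the form $\mu B$ takes both signs on $D_q$. This open condition is familiar from the local controllability of gravity-free systems [12,13]. It can be met whenever $m\ge\max(2,k)$. For example, take independent traceless quadratic forms $B_1,\dots,B_k$ on $\mathbb R^m$, the kinetic energy $\frac12|\dot y|^2+\frac12|\dot z|^2+\sum z_iB_i(\dot y)$ near $z=0$, and inputs acting on $y$.

**Theorem 3.** *Let $Q\subset\mathbb R^n$ be open, and fix $M$ and $S$. Let $\mathcal P_d$ be the space of polynomials of degree at most $d$, where $d\ge2n+1$.*

*(i) Let $2m\le n-2$. For every analytic $V$ and almost every $\pi\in\mathcal P_d$, the vehicle with potential $V+\pi$ has no analytic arc on which (3) has two different solutions. Each path then determines its motion, up to pauses.*

*(ii) Let $2m<n$. For every analytic $V$ and almost every $\pi\in\mathcal P_d$, the equilibria for $V+\pi$ form a possibly empty $m$-dimensional manifold, and those at which a fast path starts form a null subset of it.*

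*(iii) Let $2m\ge n$, and let $B$ be indefinite at some point. Then the vehicle is synchronizable for some polynomial potential, with the bound (7). This persists under all analytic perturbations of $M$, $S$ and the potential that are small enough in $C^4$ on a fixed compact set.*

*In particular, if $B$ is indefinite somewhere and $d$ is large, the synchronizable potentials in $\mathcal P_d$ form a null set when $2m<n$ and contain a nonempty open set when $2m\ge n$.*

*Proof.* There are five steps. The first two are transversality arguments, and the last three construct the paths.

*Step 1. Uniqueness of the timing for $2m\le n-2$.*

Let $q(t)$ be a smooth curve with $\dot q(0)\ne0$, and let $j<d$. We use the following fact.

$(\ast)$ The affine map that sends $\pi$ to the derivatives of $G(q(t))$ at $0$ of orders $0,\dots,j$ is onto $\mathbb R^{k(j+1)}$.

To see this, choose local coordinates in which the curve is the first axis. The function $\int_0^{q_1}\phi_1+\sum_{i>1}\phi_i(q_1)q_i$ has the arbitrarily prescribed differential $\phi$ along the curve. Its Taylor polynomial of degree $j+1$, taken in the original coordinates, has the same differential up to order $j$. Since $Y$ has rank $k$, $(\ast)$ follows.

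Suppose that (3) has two different solutions. After exchanging them if necessary, their difference $w_1$ is a positive solution of (5) on some interval. Shrink the interval so that either $\alpha\ne0$ or $\alpha\equiv0$ on it.

If $\alpha\ne0$, then $w_1$ is analytic and $\beta,G$ are parallel to $\alpha$. We traverse the arc with $\dot s=\sqrt{w_1}$. If $\alpha\equiv0$, then $\beta=G=0$ and we take $\dot s=1$. In both cases there are an analytic curve with $\dot q\ne0$ and an analytic scalar $\varphi(t)$ such that

$$\frac{d}{dt}\omega(\dot q)=B(\dot q),\qquad G(q)=\varphi\,\omega(\dot q). \tag{8}$$

Take $j=2n$. The first equation and its derivatives impose $k$ independent conditions on each of $q^{(2)}(0),\dots,q^{(j+1)}(0)$. The admissible $(j+1)$-jets thus form a manifold of dimension $2n+mj$, which does not depend on $\pi$. The $j$-jet of $\varphi$ adds $j+1$ parameters.

By $(\ast)$, the second equation and its first $j$ derivatives impose $k(j+1)$ independent conditions. The triples consisting of $\pi$ and the two jets therefore form a manifold of dimension

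$$\dim\mathcal P_d+2n+1-k-(k-m-1)j.$$

For $k\ge m+2$, this is less than $\dim\mathcal P_d$. Its projection to $\mathcal P_d$ is null, which proves (i).

*Step 2. No departure for $2m<n$.*

Consider the tuples $(\pi,q,v,c)$ with $v\in D_q$, $|v|=1$, $c\in\mathbb R$ and

$$G(q)=0,\qquad dG(v)=cB(v).$$

By $(\ast)$ with $j=1$, they form a manifold of dimension $\dim\mathcal P_d+2m-k$. By Sard's theorem, its fibre over almost every $\pi$ is empty or a manifold of dimension $2m-k$. Likewise, $(\ast)$ with $j=0$ shows that $E$ is an $m$-dimensional manifold for almost every $\pi$. Since $2m-k<m$, the fibre projects to a null subset of $E$. Theorem 1(ii) now gives (ii).

*Step 3. A gravity-free reference path.*

Let $m\ge k$, and let $B$ be indefinite at $q^*$. Multiply $Y$ by a constant matrix so that $Y^TMY=I$ at $q^*$. Choose linear coordinates $(y,z)\in\mathbb R^m\times\mathbb R^k$ centred at $q^*$, with $\omega=dz$ there.

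Substitute $(\varepsilon y,\varepsilon^2z)$ for $(y,z)$ and divide (2) by $\varepsilon^2$, as in the usual nilpotent approximation. As $\varepsilon\to0$, the forms $\omega$ and $B$ converge on compact sets, with all derivatives, to

$$\omega_0=dz+\vartheta,\qquad B_0(dy).$$

Here $\vartheta$ is a one-form in $y$ alone, and $B_0$ is $B|_D$ at $q^*$.

The cone $\{B_0(v):v_1>0\}$ lies in no closed half-space through the origin, because $B_0$ is even and indefinite. Choose a basis $h_1,\dots,h_k$ of $\mathbb R^k$ in this cone. By Carathéodory's theorem for cones,

$$-(h_1+\dots+h_k)=h_{k+1}+\dots+h_J$$

for linearly independent $h_{k+1},\dots,h_J$ in the cone. The closed polygon that starts at $0$ and has the edges $h_1,\dots,h_J$ meets $0$ only at its start and end.

Put $\sigma=s(1-s)$ and split $[0,1]$ into $J$ intervals. On each interval choose a constant velocity $y^{*\prime}$, with positive first component, so that

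$$P(s)=\int_0^s\sigma^{3/4}h,\qquad h=B_0(y^{*\prime}),$$

runs along the polygon. Smooth $y^{*\prime}$ on very short intervals around the joints. Then restore $P(1)=0$ by multiplying $y^{*\prime}$ by $(1+\sum_{i\le k}c_i\chi_i)^{1/2}$, where $\chi_i$ is a nonnegative bump in the middle third of the $i$-th interval. This is an invertible linear system for small $c_i$.

The result is a smooth curve $y^*$ with the following properties.

- Its first component satisfies $y_1^{*\prime}>0$.
- The function $h$ is constant and nonzero near each end.
- For each $i\le k$, $h$ is a constant positive multiple of $h_i$ on some interval $I_i$.
- $P(0)=P(1)=0$ and $P\ne0$ on $(0,1)$. Near the ends this follows from the constancy of $h$, and elsewhere from closeness to the polygon.

Consequently $e^*=\sigma^{-7/4}P$ is smooth and nonzero on $[0,1]$, with end values $\frac47h(0)$ and $-\frac47h(1)$. Define the reference path $\gamma^*=(y^*,z^*)$ by $\omega_0(\gamma^{*\prime})=\sigma e^*$ and $\gamma^*(0)=0$.

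Extend these functions slightly beyond $[0,1]$, and introduce coordinates by

$$y=y^*(\tau)+(0,x,\tilde y),\qquad x\in\mathbb R^{k-1},\quad \tilde y\in\mathbb R^{m-k}. \tag{9}$$

This is where $m\ge k$ is used. Choose a smooth $k\times(k-1)$ matrix $F(\tau)$ such that $[F(\tau),e^*(\tau)]$ is invertible, and set $G_0=F(\tau)x$.

*Step 4. Persistence of the path.*

We claim that there is $\eta>0$ with the following property. Let $(\omega,B,G)$ be analytic in $(\tau,x,\tilde y,z)$ and $\eta$-close to $(\omega_0,B_0,G_0)$ in $C^3$ on a fixed neighbourhood of $\gamma^*$. Let $q_0,q_1$ be zeros of $G$ within $\eta$ of the ends of $\gamma^*$. Then an analytic path from $q_0$ to $q_1$ satisfies

$$\omega(\gamma')=\sigma e,\qquad \sigma e'+\tfrac74\sigma'e=B(\gamma'),\qquad G(\gamma)=ge, \tag{10}$$

with $e$ and $g$ analytic. Moreover, $(\gamma,\gamma',e)$ can be taken as close as desired to $(\gamma^*,\gamma^{*\prime},e^*)$ by decreasing $\eta$.

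Prescribe $\tilde y(s)$ as the affine interpolation of its values at $q_0$ and $q_1$. Prescribe $\tau(s)$ as the corresponding interpolation plus $\sum_{i=1}^{2k}\xi_i\tau_i(s)$. The polynomials $\tau_i$ vanish at $0$ and $1$ and are chosen below, and $\xi$ is a small parameter.

Since $[F,-e^*]$ is invertible, the last equation in (10) determines $(x,g)$ as an analytic function of $(\tau,\tilde y,z,e)$. This function is small in $C^3$, and it is identically zero for the model $(\omega_0,B_0,G_0)$. Differentiation gives

$$\partial_e(x,g)=g\,[\partial_xG,\,-e]^{-1}. \tag{11}$$

On $[0,\frac12]$, write $z=z(q_0)+s\hat z$ and $\zeta=(\hat z,e)$. Because $G(q_0)=0$, we have $x=x(q_0)$ and $g=0$ at $s=0$, for all $\zeta$. By (11), $x'$ therefore depends on $e'$ only through $se'$, with an analytic coefficient that is small in $C^1$. Hence the first two equations in (10) are analytic relations among $s$, $\zeta$ and $s\zeta'$. For the model with the reference endpoints, they read

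$$s\hat z'=-\hat z+\sigma e-\vartheta(\partial_\tau)\tau',\qquad (1-s)\,se'=-\tfrac74\sigma'e+\tau'^2h(\tau). \tag{12}$$

The implicit function theorem thus gives $s\zeta'=f(s,\zeta)$, with $f$ analytic and $C^1$-close to its model value.

For the model, $\partial_\zeta f$ has the eigenvalues $-1$ and $-\frac74$ at $s=0$. So the vector field $(s,f)$ has a hyperbolic zero in $\{s=0\}$ with one unstable direction, transverse to that set. We use the unstable manifold theorem [14,15]. The unstable manifold of a hyperbolic zero is analytic when the field is analytic, and its compact pieces vary continuously under $C^1$-small changes of the field. This gives an analytic solution $\zeta$ on $[0,\frac12]$ that is continuous in $\xi$ and close to the model solution. The same argument in the variable $1-s$ gives a solution on $[\frac12,1]$ that ends at $q_1$.

It remains to match $(\sigma^{7/4}e,z)$ at $s=\frac12$. Let $\Phi(\xi)\in\mathbb R^{2k}$ be the left value minus the right value, and put $\Theta(s)=\int_s^{1/2}\sigma^{-3/4}$. For the model, integration of (12) gives

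$$\Phi_0(\xi)=\Big(\int_0^1\sigma^{3/4}\tau'^2h(\tau)\,ds,\ \ \text{const}+\int_0^1\Theta\,\sigma^{3/4}\tau'^2h(\tau)\,ds\Big).$$

The integral of $\vartheta$ is part of the constant, since it does not depend on the parametrization. The reference path shows that $\Phi_0(0)=0$.

Suppose that a covector $(\mu,\nu)$ annihilates the first variation of these two integrals at $\tau(s)=s$. Variations supported in $I_i$ show that $\sigma^{3/4}(\mu h_i+\Theta\,\nu h_i)$ equals a constant $c$ on $I_i$. By analyticity,

$$\mu h_i+\Theta\,\nu h_i=c\,\sigma^{-3/4}\quad\text{on }(0,1).$$

The function $\Theta$ is bounded and nonconstant, so $c=\mu h_i=\nu h_i=0$. As the $h_i$ form a basis, $\mu=\nu=0$.

The first variation is therefore onto. It is also continuous in the $C^1$ norm, so the polynomials $\tau_i$ can be chosen with $D\Phi_0(0)$ invertible. On a small ball, $\Phi$ is continuous and uniformly close to $\Phi_0$ when $\eta$ is small. It has a zero by Brouwer degree. At that zero, the two halves solve the same regular analytic equation near $s=\frac12$ with the same value, so they join analytically. This proves the claim.

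*Step 5. Choice of the potential.*

Fix $\delta>0$ so small that

$$G_\delta=F(\tau)x+\delta\,\tau(1-\tau)(2\tau-1)\,e^*(\tau)$$

is $\eta/2$-close to $G_0$. At each end of $\gamma^*$, the function $G_\delta$ vanishes, and $dG_\delta=F\,dx-\delta e^*d\tau$ has rank $k$.

Now take any analytic data sufficiently close to $(\omega_0,B_0,G_\delta)$. Their equilibria contain small $m$-dimensional manifolds $U_0$ and $U_1$ near the two ends. Step 4 joins every $q_0\in U_0$ to every $q_1\in U_1$ by a path satisfying (10). On this path,

$$\alpha=\sigma e,\qquad \beta=-\tfrac34\sigma'e,\qquad G=ge.$$

At either end, $g=0$ and $dG(\gamma')=g'e$. Apply the covector $\mu$ that satisfies $\mu F=0$ and $\mu e^*=1$ at that end. Then $g'\,\mu e$ is as close as we like to $-\delta\tau'$, while $\mu e$ and $\tau'$ are close to $1$. Thus $g'<0$ at both ends, and the path is a hop between equilibria.

By Lemma 1 and (4), this hop is synchronizing and satisfies (7). Two points of $U_0$ are joined by a hop to $U_1$ followed by a reversed hop.

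It remains to realize such data. In the unscaled coordinates, take

$$V(y,z)=-\varepsilon^2\,z^TG_\delta(y/\varepsilon).$$

On the rescaled neighbourhood, $\nabla_zV=-\varepsilon^2G_\delta$ and $\nabla_yV=O(\varepsilon^3)$. Also $dz(Y)=Y^TMY=I$ at $q^*$. The rescaled gravity term therefore tends to $G_\delta$, with all derivatives, as $\varepsilon\to0$.

Replace $G_\delta$ in $V$, and $y^*$ in the coordinate change (9), by close polynomial approximations. For small $\varepsilon$, the rescaled vehicle is then analytic and as close as required to $(\omega_0,B_0,G_\delta)$, and its potential is a polynomial.

Finally, a $C^4$-small change of $M$, $S$ and $V$ changes $(\omega,B,G)$ little in $C^3$, if $Y$ is projected onto the new $\ker S^T$. This proves (iii). $\square$

**Remark 3.** Part (iii) gives an open set of potentials, not all of them. For $k\ge2$ we have no criterion for a given potential that is as explicit as Theorem 2.

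## 4. Extensions to simultaneous formation of multiple vehicles

The paths of Theorems 2 and 3(iii) consist of hops and reversed hops. By Lemma 1, the speed at a joint does not depend on the durations of the adjacent hops. Each duration can therefore be selected when its hop begins, which gives the following.

**Corollary 1.** *Let each of finitely many vehicles, possibly with different models, have a path from Theorem 2 or Theorem 3(iii). Let vehicle $i$ time all hops but the last as it pleases, and begin the last one at time $t_i$. If a value $T>\max_it_i$ is known to each vehicle $i$ by time $t_i$, then all vehicles can arrive at rest exactly at $T$ without changing their paths.*

For example, the vehicles may run a max-consensus on the numbers $t_i+1$ while moving, provided that it ends before $\min_it_i$. If their swept volumes are disjoint for one schedule, they are disjoint for all schedules. A target with constant velocity is covered whenever the model is unchanged in the target's frame, as it is for the quadrotor below.

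## 5. Examples

*Quadrotor.* With signed thrust $u_1$, torque $u_2$ and gravitational acceleration $g_0$, the planar model is

$$\ddot x=u_1\sin\theta,\qquad \ddot z=u_1\cos\theta-g_0,\qquad \ddot\theta=u_2.$$

Here

$$\omega=\cos\theta\,dx-\sin\theta\,dz,\qquad B=-\dot\theta\,(\dot x\sin\theta+\dot z\cos\theta),\qquad G=g_0\sin\theta.$$

The distribution $D$ is bracket generating, and $B|_D$ is everywhere nondegenerate and indefinite. By Theorem 2, any two hover states are joined by a synchronizing path. Decoupling curves inside $E$, in contrast, give only vertical motion.

For two points at equal height and distance $2R$, one such path is a semicircle with a full flip:

$$(x,z,\theta)=(-R\cos s,\ R\sin s,\ 2s),\qquad 0\le s\le\pi.$$

Direct substitution shows that, for every $\lambda>-4g_0/R$, it is flown with

$$\dot s^2=\frac{4g_0}{R}\sin s+\lambda\sin^2s,\qquad u_1=3g_0+\lambda R\sin s,\qquad u_2=2\ddot s.$$

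As $\lambda$ increases, the duration decreases continuously from $\infty$ to $0$. The thrust is positive for $\lambda>-3g_0/R$, hence for all sufficiently short durations. Positions and attitudes are the same for every $T$. A spatial quadrotor can perform this motion in any vertical plane.

*Pendubot.* Let $\theta_1,\theta_2$ be the absolute link angles from the downward vertical, with the torque acting on $\theta_1$, and put $\psi=\theta_1-\theta_2$. For positive constants $c_1,c_2,c_3$,

$$\omega=c_1\,d\theta_2+c_2\cos\psi\,d\theta_1,\qquad B|_D=-\frac{c_2^2}{2c_1}\sin2\psi\;\dot\theta_1^2,\qquad G=-c_3\sin\theta_2.$$

Any value of $\theta_1$ is reached along $D$, and increasing $\theta_2$ alone gives $\omega>0$. By (13) below, $p\prec\tilde p$ for all points of the torus. Both $Q_+$ and $Q_-$ are nonempty.

Hence any two equilibria with $\sin2\psi\ne0$ are joined by a synchronizing path. This includes swing-ups of the passive link. Equilibria with aligned links violate (6) and cannot be left on a fast path.

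*Acrobot.* Taking $\omega$ to be the angular momentum about the passive pivot gives $B=0$. By (6), no equilibrium with $dG|_D\ne0$ can be left on a fast path.

## 6. Conclusion

For analytic frictionless vehicles and piecewise analytic paths, one path for every terminal time generically requires that half of the degrees of freedom be actuated. Half also suffices for an open set of potentials when the inertial forces are indefinite somewhere. With one passive degree of freedom and a regular equilibrium set, the problem is decided for all nondegenerate endpoints. Three questions remain open: an explicit criterion for $k\ge2$, the effect of drag and input limits, and feedback that corrects initial errors by the prescribed time.

## Appendix A. Proof of Theorem 1

*Step 1. The test for fast paths.*

If $w_0$ and $w_1$ exist, then $w_0+\lambda w_1$ is a timing for every $\lambda\ge0$. Its duration tends to $0$ as $\lambda\to\infty$, by dominated convergence.

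Conversely, let $\gamma$ be fast and fix a timing $w_0$. Cut $[0,\ell]$ at the joints and at the isolated zeros of $\alpha$. This leaves finitely many open intervals $I$, on each of which $\alpha$ is either nowhere zero or identically zero.

Take a timing $\tilde w$ with $T(\tilde w)<\min_I\int_Iw_0^{-1/2}$. Then $\Delta=\tilde w-w_0$ solves (5) and is positive somewhere in each $I$.

- If $\alpha\ne0$ on $I$, the inner product of (5) with $\alpha$ is a regular scalar linear equation. Hence $\Delta>0$ throughout $I$, and we put $w_1=\Delta$ there.
- If $\alpha\equiv0$ on $I$, then $\beta\Delta=0$, so $\beta\equiv0$ by analyticity. Every function solves (5) on $I$, and we put $w_1=|\Delta|+\operatorname{dist}(s,\partial I)$.

Both definitions equal $|\Delta|$ at the cut points. So $w_1$ is Lipschitz and has the required properties.

*Step 2. The initial direction.*

If $\alpha\equiv0$ near $0$, then $G(\gamma)\equiv0$ there and (6) holds. Otherwise $\alpha(0)=0$, because a nonzero solution of a regular linear equation cannot vanish, whereas $w_1(0)=0$. Thus $v\in D$.

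Divide (3) by $s$, with $w=w_0$. The functions $w_0'$ and $w_0/s$ are bounded, so letting $s\to0$ gives

$$dG(v)\in\operatorname{span}\{\alpha'(0),\beta(0)\}.$$

If $\alpha'(0)=0$, then $\beta(0)=-B(v)$ and (6) follows.

If $\alpha'(0)\ne0$, then (5) gives $\beta=-\kappa\alpha$ near $0$, where

$$\kappa=\frac{w_1'}{2w_1}=-\frac{\langle\alpha,\beta\rangle}{|\alpha|^2}=\frac cs+O(1).$$

The condition $w_1(0)=0$ forces $c>0$. Hence $\beta(0)=-c\,\alpha'(0)$ and $B(v)=(1+c)\alpha'(0)$. The span is again $\mathbb R B(v)$. $\square$

## Appendix B. Proof of Theorem 2

The implication (ii)⇒(i) is immediate.

*Step 1. Properties of $\prec$.*

The relation $\prec$ is transitive. It is open in $Q\times Q$, because $\omega(\gamma')>0$ survives $C^1$-small changes of a curve. Write $p\sim\tilde p$ if the points coincide or are joined by a piecewise smooth curve tangent to $D$. Then

$$p_1\sim p_2\prec p_3\sim p_4\quad\Longrightarrow\quad p_1\prec p_4. \tag{13}$$

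The proof is the push-up argument of Lorentzian causality. Let $Z$ be a vector field with $\omega(Z)=1$. A smooth curve tangent to $D$ is an integral curve of a time-dependent section of $D$. Adding $\varepsilon Z$ produces a curve with $\omega>0$, with either chosen end fixed and the other moved slightly. Openness and transitivity give (13).

If $D$ is bracket generating, Chow's theorem gives $p\sim\tilde p$ for all pairs. By (13), $p\prec\tilde p$ then holds for all pairs.

We also note that a nondegenerate equilibrium lies in $\overline{Q_+}$ if and only if $B|_D$ has a positive direction there. Indeed, a positive direction persists at nearby points with $G<0$. If there is none, $B|_D$ is negative definite on a neighbourhood. The symmetric statement holds for $\overline{Q_-}$.

In particular, each of $q_0,q_1$ lies in one of the two closures. If $\prec$ relates all pairs and $Q_\pm$ are nonempty, a chain needs at most one intermediate point. Conversely, a chain shows that both sets are nonempty. This reduces the last assertion of the theorem to the equivalence of (i)–(iii).

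*Step 2. (iii) implies (ii).*

By openness, move the interior points of the chain into $Q_+$ or $Q_-$, according to their labels. At each point with label $\pm$, choose $v\in D$ with $\pm B(v)>0$. At $q_0$ and $q_1$, require also $\pm dG(v)<0$. This is possible because $dG|_D\ne0$, and the first condition is open and even in $v$.

Each adjacent pair will be joined by a hop that runs from its $+$ point to its $-$ point. At $q_0$ and $q_1$, the direction pointing into the hop is $v$. At an interior point, the two hops use the inward directions $v$ and $-v$.

At each end, take a short analytic arc with this tangent and with $\alpha'=\frac47B(v)$. This value can be arranged because $\alpha'$ contains the free term $\omega(\gamma'')$. At the end point we then have

$$\beta=-\tfrac37B(v)=-\tfrac34\alpha',$$

and $\alpha>0$ on the adjacent part of the arc. The sign conditions on $G$ in Definition 3 also hold.

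By openness, the free ends of the two short arcs are joined by a curve with $\omega>0$. The half-spaces $\{\omega>0\}$ are open and convex. We may therefore round the corners and replace the middle part by a $C^1$ curve that is piecewise polynomial in charts, keeping $\omega>0$. The result is a hop with $e=1$.

Follow the chain, reversing every second hop. The concatenated path is $C^1$. By Lemma 1, at an interior point both hops have the end value $w=-\frac73G/B(v)$, whatever their durations. At $q_0$ and $q_1$, this value is $0$. Giving each hop the duration $T/N$ proves (ii), with (7) following from (4).

*Step 3. The ends of an arc with $\alpha\ne0$.*

Let $\gamma$ be fast, with $w_0,w_1$ as in Theorem 1. Call a maximal open interval without corners on which $\alpha\ne0$ a *strict arc*. There are finitely many, and $w_1>0$ on each.

The one-sided value of $\alpha$ is zero at both ends of a strict arc. At a corner or an end of the path, this follows from $w_1=0$, as in Appendix A. Elsewhere it follows from maximality.

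We claim that a strict arc with $\alpha>0$ starts in $\overline{Q_+}$. Suppose that its starting point $\gamma(s_0)$ is not in this set. Near that point, the largest eigenvalue of $B|_D$ is Lipschitz, and it is nonpositive where $G<0$. Since $dG\ne0$ on $E$, it is at most $KG^+$. As $\gamma'-\alpha Z\in D$, we obtain

$$B(\gamma')\le K(G^++\alpha).$$

By (5), the function $P=\alpha\sqrt{w_1}$ satisfies $(\ln P)'=B(\gamma')/\alpha$. Since $P\to0$ as $s\downarrow s_0$, the integral of $G^+/\alpha$ diverges at $s_0$. By analyticity, $G(\gamma)$ has a constant sign just after $s_0$, so it is positive there.

On the other hand, (3) and (5) give

$$\Big(\frac{w_0}{w_1}\Big)'=\frac{2G}{\alpha w_1}.$$

Since $w_1$ is bounded, $w_0/w_1\to-\infty$ as $s\downarrow s_0$. This contradicts $w_0\ge0$ and proves the claim.

Reversing the path changes the sign of $\alpha$. Replacing $(\omega,B,G)$ by their negatives changes the sign of $\alpha$ and exchanges $Q_+$ with $Q_-$. Hence every strict arc, oriented so that $\alpha>0$, runs from $\overline{Q_+}$ to $\overline{Q_-}$.

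*Step 4. (i) implies (iii).*

The pieces of $\gamma$ outside the strict arcs are tangent to $D$. On them $B(\gamma')=0$, by Remark 1. If the path begins with such a piece, the nondegenerate form $B|_D$ has a null vector at $q_0$ and is indefinite. In that case $q_0\in\overline{Q_+}\cap\overline{Q_-}$. The same applies at $q_1$.

Suppose that there is at least one strict arc. Group consecutive strict arcs with the same sign of $\alpha$. Take the sequence consisting of $q_0$, the final point of each group except the last, and $q_1$. By Step 3 and the previous paragraph, these points lie alternately in the two closures. By transitivity and (13), adjacent points satisfy the required relations. The sequence is therefore a chain.

If there is no strict arc, then $q_0\sim q_1$, and $B|_D$ is indefinite at both points. The forms $\omega$ and $dG$ are independent at $q_0$, so there is a nearby point $p$ with $q_0\prec p$ and $G(p)>0$. Then $p\in Q_-$, and $q_1\prec p$ by (13). Hence $q_0,p,q_1$ is a chain. $\square$
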